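# COUPLINGS OF PROJECTED STEPS WITH KM AVERAGING: OPTIMAL ANCHORING AND DIVERGENCE CAUSED BY NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic finite-memory schemes for monotone Lipschitz variational inequalities in Hilbert spaces. They are built from convex combinations and projected steps, with operator coefficients of either sign. Under a connectivity assumption, the coefficients determine a damping number $\kappa$ and net weights $w_j$. If $\kappa>0$ and the step is small, a Tikhonov term of size $\gamma/n$, with $\gamma$ large, gives strong convergence to the minimum norm solution and the optimal last-iterate residual $O(1/n)$, whatever the signs of the weights. Without that term the signs matter. For $\kappa>0$ and small steps, nonnegative weights give the last-iterate rate $o(n^{-1/2})$. A negative total weight at some time level produces, for every step size, an equation with unbounded iterates.

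*Key words and phrases*: Extra-gradient method, KM averaging, Variational inequality, Last-iterate rate, Minimum norm solution.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $A:C\to H$ monotone and $L$-Lipschitz. We seek $x^*\in C$ with
$$\langle Ax^*,v-x^*\rangle\ge0,\qquad\forall v\in C.$$
The projected step $P_C(I-\lambda A)$ may diverge when iterated. Korpelevich [10] repaired it by the extra-gradient method
$$y_n=P_C[x_n-\lambda Ax_n],\qquad x_{n+1}=P_C[x_n-\lambda Ay_n].\tag{1.1}$$

For an inverse-strongly monotone $A$ and a non-expansive $S$, Yao, Liou and Yang [21] combined projected steps with a Krasnoselskii–Mann (KM) average:
$$\begin{cases}z_n=P_C[x_n-\lambda_nAx_n],\\ y_n=P_C[(1-\alpha_n)(z_n-\lambda_nAz_n)],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n.\end{cases}\tag{1.2}$$
They proved strong convergence to the common solution of minimum norm. Neither step of (1.2) is an extra-gradient step. Nevertheless, for $S=I$, $\alpha_n=0$ and $\beta>1/2$, the scheme damps slow rotations of the plane, so averaging can replace extrapolation. This raises two questions. Which couplings become strongly convergent, at the optimal speed, once a vanishing shrinkage is added? And can that shrinkage rescue a coupling which otherwise diverges?

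The closest results concern particular methods or families. Last-iterate rates $O(n^{-1/2})$ under constraints are known for the extra-gradient and optimistic methods [4, 9]; see also [19]. Anchored methods with residual $O(1/n)$ appear in [22, 11, 5, 6, 18], and the order is optimal for first-order methods [22]. Strong convergence of such methods is studied in [23]. Averaging several gradient steps is known as Lookahead [7]. Its convergence for monotone equations is treated in [15] for two steps and in [16] for more. The golden ratio algorithm [13] was recently shown to converge exactly for parameters in $(1,3)$ [17].

We answer both questions for all schemes satisfying assumptions (S1) and (S2) below, apart from the borderline case $\kappa=0$. Theorem 3.1 shows that, for small steps, $\kappa>0$ alone suffices for optimal anchored convergence on an arbitrary $C$, and that anchoring fails when $\kappa<0$. Theorems 3.2 and 3.3 show that the unregularized scheme also depends on a sign condition which no linear problem detects. For example,
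$$y_n=P_C[x_n-\tfrac\lambda2Ax_n],\qquad x_{n+1}=P_C[x_n-\lambda(2Ay_n-Ax_n)]\tag{1.3}$$
generates the same $x_n$ as (1.1) on every affine equation. Yet for every $\lambda,L>0$ it is unbounded on some solvable monotone $L$-Lipschitz equation. For small steps, its anchored version has the optimal rate.

Some ingredients have precedents. A backward Markov chain for KM iterations is used in [2], and $\kappa$ is a modified-equation coefficient of the kind studied in [12]. Testing a monotone relation against a filtered trajectory goes back to [24]. Monotonicity at points where the algorithm never evaluates $A$ is exploited in [9]. Nonnegative weights are a classical condition for contractivity of Runge–Kutta methods [3], and our counterexample uses Kirszbraun extension, as does [8].

## 2. Preliminaries

Assume that the solution set $\Omega$ is nonempty. Write $N_C$ for the normal cone and
$$\operatorname{Res}(x)=\|x-P_C(x-\lambda Ax)\|.$$
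This function is $(2+\lambda L)$-Lipschitz, and $\operatorname{Res}(x)\le\|\lambda Ax+\nu\|$ for $\nu\in N_C(x)$.

A *scheme* consists of integers $1\le m\le d$ and real arrays $(a_{kj})$, $(b_{kj})$ on $\mathbb Z^2$. The arrays are invariant under $(k,j)\mapsto(k+m,j+m)$ and vanish unless $k-d\le j<k$. The $n$-th period is $I_n=\{nm+1,\dots,nm+m\}$, and $n(k)$ denotes the period of stage $k$. Given $x_0\in C$, put $x_k=x_0$ for $k<0$ and
$$x_k=P_C\Big[\sum_ja_{kj}x_j-\sum_jb_{kj}(\lambda Ax_j+\alpha_nx_j)\Big],\qquad k\in I_n,\ n\ge0.\tag{2.1}$$
Let $c_k=\sum_jb_{kj}$. We always assume the following.

**(S1)** $a_{kj}\ge0$ and $\sum_ja_{kj}=1$. Each stage is either *projected* ($c_k>0$) or *averaging* ($b_{kj}=0$ for all $j$).

**(S2)** The Markov chain $k\to j$ with probabilities $a_{kj}$, taken modulo $m$, has exactly one closed communicating class. Call the stages in this class *essential*. Some essential stage is projected, and the undirected graph on the essential stages in $\mathbb Z$, with edges $a_{kj}>0$, is connected.

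Let $\pi_k\ge0$ be the periodic solution of $\pi_j=\sum_k\pi_ka_{kj}$, normalized so that
$$E_n(u)=\sum_{j\le nm<k}\pi_ka_{kj}u_j$$
is an average. For every sequence $u$,
$$\sum_{k\in I_n}\pi_k\Big(u_k-\sum_ja_{kj}u_j\Big)=E_{n+1}(u)-E_n(u).\tag{2.2}$$
Put $T=\sum_{k\in I_0}\pi_kc_k>0$. By (2.2) and the Fredholm alternative, there is a *clock* $(t_k)$, unique up to a constant, with
$$t_k=\sum_ja_{kj}t_j+c_k,\qquad t_{k+m}=t_k+T.$$
The *net weights* and the *damping number* are
$$w_j=\sum_k\pi_kb_{kj},\qquad \kappa=\sum_{k\in I_0}\pi_k\sum_j\big[a_{kj}(t_k-t_j)^2-2b_{kj}(t_k-t_j)\big].\tag{2.3}$$
Expanding the squares gives
$$\sum_{k\in I_n}\pi_k\Big[\tfrac12t_k^2-\tfrac12\sum_ja_{kj}t_j^2-\sum_jb_{kj}t_j\Big]=-\frac\kappa2.\tag{2.4}$$

**Lemma 2.1.** *Let $M(\zeta)$ advance the last $d$ values of the recursion $x_k=\sum_j(a_{kj}-\zeta b_{kj})x_j$ by one period. For small $\zeta\in\mathbb C$ it has a simple eigenvalue $\mu(\zeta)$, analytic with real Taylor coefficients, and its other eigenvalues lie in a fixed disc of radius less than one. Moreover,*
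$$\log\mu(\zeta)=-T\zeta+\tfrac\kappa2\zeta^2+O(\zeta^3),$$
*and the recursion has a solution*
$$\chi_k(\zeta)=\mu(\zeta)^n\big(1-\zeta(t_k-nT)+O(\zeta^2)\big),\qquad k\in I_n.$$

*Proof.* The matrix $M(0)$ is stochastic, so its unimodular eigenvalues are semisimple. An eigenvector for such an eigenvalue extends to a two-sided solution with $|x_k|$ periodic. Applying (2.2) to $|x_k|^2$ gives $\sum_{k\in I_0}\pi_k\sum_ja_{kj}|x_k-x_j|^2=0$. By (S2), $x_k$ is constant on the essential stages. Since the chain reaches these almost surely, $x_k$ is constant everywhere. Thus $1$ is simple and is the only unimodular eigenvalue, and analytic perturbation applies.

Comparing first-order terms gives $\mu'(0)=-T$ and, after normalization, $\chi_k=1-\zeta t_k+\zeta^2u_k+O(\zeta^3)$ for each $k$. At second order, $u_k=\sum_ja_{kj}u_j+\sum_jb_{kj}t_j$. The sequence $u_k-t_k^2/2$ increases in each period by the coefficient of $\zeta^2$ in $\log\mu$. By (2.2) and (2.4), that coefficient is $\kappa/2$. ∎

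We also use the following standard results; see [1] for (i)–(iii) and [20] for (iv).

**Lemma 2.2.**

(i) *If $y_n\rightharpoonup y$, $\nu_n\in N_C(y_n)$ and $\lambda Ay_n+\nu_n\to0$, then $y\in\Omega$.*

(ii) (Opial) *If $\lim\|y_n-x^*\|$ exists for each $x^*\in\Omega$, and all weak cluster points of $(y_n)$ lie in $\Omega$, then $(y_n)$ converges weakly.*

(iii) (Kirszbraun–Valentine) *A non-expansive map from a subset of $H$ to $H$ has a non-expansive extension to $H$.*

(iv) (Xu) *If $0\le u_{n+1}\le(1-\gamma_n)u_n+o(\gamma_n)$, with $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$, then $u_n\to0$.*

## 3. Main Results

The positive constants $\ell_0,\gamma_0,K$ below depend only on the scheme.

**Theorem 3.1.** (a) *Suppose $\kappa>0$. There are $\ell_0,\gamma_0,K$ with the following property. If $\lambda L\le\ell_0$, $\gamma\ge\gamma_0$, $n_0\ge\gamma/\ell_0$ and $\alpha_n=\gamma/(n+n_0)$, then the sequence (2.1) converges strongly to $x^*=P_\Omega(0)$, and*
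$$\operatorname{Res}(x_k)\le\frac{Kn_0}{n+n_0}\big(\|x_0\|+\|x^*\|+\lambda\|Ax^*\|\big),\qquad k\in I_n,\ n\ge0.$$

(b) *Suppose $\kappa<0$. There is $\ell_0$ such that, for all $\lambda,L>0$ and every sequence $\alpha_n\to0$ in $[0,\ell_0]$, (2.1) is unbounded for some linear monotone $L$-Lipschitz equation in the plane.*

**Theorem 3.2.** *Suppose $\kappa>0$, all $w_j\ge0$, and $\alpha_n\equiv0$. There are $\ell_0,K$ such that, for $\lambda L\le\ell_0$, (2.1) converges weakly to a solution, $\operatorname{Res}(x_k)=o(k^{-1/2})$, and*
$$\operatorname{Res}(x_k)\le Kk^{-1/2}\big(\|x_0-x^*\|+\lambda\|Ax^*\|\big),\qquad k\ge1,\ x^*\in\Omega.\tag{3.1}$$

**Theorem 3.3.** *Suppose $\sum_{j:\,t_j=t_*}w_j<0$ for some $t_*$, and $\alpha_n\equiv0$. For all $\lambda,L>0$ there are a separable Hilbert space $H=C$, a monotone $L$-Lipschitz $A$ with $A0=0$, and a point $x_0$, such that (2.1) is unbounded.*

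Call a scheme *nonconfluent* if distinct stages with nonzero net weights have distinct clock values.

**Corollary 3.4.** *For a nonconfluent scheme with $\alpha_n\equiv0$, the following are equivalent:*

(i) *there are $\ell_0,K$ such that, on all problems with $\lambda L\le\ell_0$, the iterates are bounded and satisfy (3.1);*

(ii) *$\kappa>0$ and all $w_j\ge0$.*

We reach Theorems 3.1(a) and 3.2 through five conclusions. The idea is to compare the iterates with a slowly bending polygon inside $C$, whose bends are chosen so that monotonicity along it controls the speed of the iteration.

Until those two theorems are proved, let $\kappa>0$, $\lambda L\le\ell$ and $0\le\alpha_n\le\ell$, where $\ell\le1$ is chosen last. The letters $c,K$ denote positive constants which may change from line to line and are independent of the problem and of small $\ell$. Put $G_n=\lambda A+\alpha_nI$.

**Fact 1.** For $k\in I_n$, $n\ge0$,
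$$\sum_ja_{kj}x_j-x_k=\sum_jb_{kj}G_nx_j+\nu_k,\qquad\nu_k\in N_C(x_k).\tag{3.2}$$
Here $\nu_k=0$ at averaging stages. We also set $\nu_k=0$ for $k\le0$.

**Fact 2.** Let $x^*\in\Omega$ and $\rho=\|x_0-x^*\|+\lambda\|Ax^*\|$, with $\|x^*\|$ added if $\alpha_n\not\equiv0$. Since $x^*=P_C(x^*-c_k\lambda Ax^*)$, induction gives
$$\|x_k-x^*\|+\|\nu_k\|\le K(1+K\ell)^k\rho,\qquad k\ge0.$$

An index or a time is *near $n$* if its distance from $nm$, respectively $nT$, is bounded by a constant depending only on the scheme.

Let $\pi'\ge0$ be periodic and supported on the inessential stages, with $\pi'_j-\sum_k\pi'_ka_{kj}=1$ there. It exists because those stages are transient. For a small $\eta>0$ put $p_k=\pi_k+\eta^2\pi'_k>0$. We seek lines $\Lambda_n(t)=Z_n-(t-nT)V_n$, $n\in\mathbb Z$, with
$$\Lambda_{n+1}(t)=\Lambda_n(t)-\eta\sum_{k\in I_n}\sum_jp_kb_{kj}(t-t_j)\xi_k,\qquad\xi_k=x_k-\Lambda_{n(k)}(t_k).\tag{3.3}$$
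Given these, define
$$z(t)=\Lambda_n(t)-\eta\sum_{k>nm}\sum_jp_kb_{kj}(t-t_j)_+\xi_k-\eta\sum_{k\le nm}\sum_jp_kb_{kj}(t_j-t)_+\xi_k.$$
The sums are finite, and by (3.3) the result is independent of $n$. The curve $z$ is a polygon. Each pair $(k,j)$ contributes a jump $\eta p_kb_{kj}\xi_k$ to $v=-z'$ at time $t_j$.

**Conclusion 3.5.** *For small $\eta$, and then small $\ell$, (3.3) has a solution with the following properties. There are numbers $\theta_{nk}>0$, indexed by the projected stages $k$, such that:*

(i) *for $t$ near $n$, the points $\Lambda_n(t)$ and $z(t)$ are convex combinations of the projected $x_k$, with coefficients in $[\theta_{nk}/2,2\theta_{nk}]$, and hence lie in $C$;*

(ii) *$V_n$ and each $\xi_i$ with $i$ near $n$ have the form $\sum_ku_kx_k$, summed over projected stages, with $\sum_ku_k=0$ and $|u_k|\le K_\eta\theta_{nk}$.*

*Proof.* Put $\tau=\eta^{-1/2}$ and $X_n=(Z_n,\tau V_n)$. With constants independent of $\tau$, (3.3) reads
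$$X_{n+1}=\mathsf MX_n+f_n,\qquad \mathsf M=I-\frac T\tau\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\tau^{-2}),\qquad f_n=\sum_{k\in I_n}\frac{p_kc_k}\tau\binom{O(1/\tau)}1x_k.$$
The matrix $\mathsf M$ has real eigenvalues $\mu_\pm=1\pm T/\tau+O(\tau^{-2})$, with eigenvectors $(1,\mp1)+O(1/\tau)$ and spectral projections $P_\pm$. Take
$$X_n=\sum_{l<n}\mu_-^{n-1-l}P_-f_l-\sum_{l\ge n}\mu_+^{n-1-l}P_+f_l.$$
By Fact 2, this converges when $\ell$ is small.

For projected $k\in I_l$, let $\theta_{nk}=p_kc_k\mu_\pm^{n-1-l}/(2\tau)$, using $\mu_-$ if $l<n$ and $\mu_+$ otherwise. The coefficient of $x_k$ is $\theta_{nk}(1+O(1/\tau))$ in $Z_n$ and $\theta_{nk}O(1/\tau)$ in $V_n$. For the constant input $1$, the only bounded solution is $(1,0)$. Hence these coefficients sum to $1$ and $0$, respectively. This proves (i) for $\Lambda_n(t)$.

Next, $z(t)-\Lambda_n(t)$ is a sum of terms $O(\tau^{-2})p_k\xi_k$, with $k$ projected and near $n$. For such $k$ we have $\theta_{nk}\ge cp_k/\tau$. Also $\theta_{n+1,k}=\theta_{nk}(1+O(1/\tau))$ for all projected $k$. So these terms change each coefficient by $\theta_{nk}O(1/\tau)$ and preserve the sum of the coefficients. This proves (i).

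Finally, repeated substitution writes an averaging stage as a convex combination of earlier projected stages. By (S2), its coefficients decay geometrically at a rate depending only on the scheme. For large $\tau$ this decay is faster than that of $\theta_{nk}$, and (ii) follows. ∎

By (i), $\sigma_k=\langle\nu_k,\xi_k\rangle\ge0$. Fix an integer $D$, depending only on the scheme, so large that the periods $I_{n-D},\dots,I_{n+D}$ contain all the near indices used below. Set
$$\Delta_n=\sum_{|n(k)-n|\le D}\big(\|\xi_k\|^2+\sigma_k\big),\qquad r_n^2=\|V_n\|^2+\Delta_n.$$
Write $u_n\preceq u'_n$ if $u_n\le u'_n+B_n-B_{n+1}$ for a sequence with $|B_n|\le K_\eta\Delta_n$. Under this relation, a term $\sigma_k$ or a term quadratic in the $\xi_k$ may be shifted by a bounded number of periods.

**Conclusion 3.6.** *For small $\eta$ there is $c_\eta>0$ with*
$$\sum_{k\in I_n}p_k\Big\langle\sum_ja_{kj}x_j-x_k,\xi_k\Big\rangle\preceq\frac{\|V_{n+1}\|^2-\|V_n\|^2}{2\eta}-c_\eta\sum_{k\in I_n}\|\xi_k\|^2.$$

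*Proof.* Here $K$ is independent of $\eta$. Write $x_k=\xi_k+\hat x_k$, and split the left side accordingly as $S_n+\hat S_n$. Put
$$\mathcal D_n=\sum_{k\in I_n}\pi_k\sum_ja_{kj}\|\xi_k-\xi_j\|^2.$$
We have
$$2\Big\langle\sum_ja_{kj}\xi_j-\xi_k,\xi_k\Big\rangle=\sum_ja_{kj}\|\xi_j\|^2-\|\xi_k\|^2-\sum_ja_{kj}\|\xi_k-\xi_j\|^2.$$
The definition of $p$ therefore gives
$$S_n\preceq-\tfrac12\mathcal D_n-\tfrac12\eta^2\sum_{k\in I_n\text{ inessential}}\|\xi_k\|^2+K\eta^2\sum_{k\in I_n\text{ essential}}\|\xi_k\|^2.\tag{3.4}$$

Next, $\sum_ja_{kj}\Lambda_n(t_j)-\Lambda_n(t_k)=c_kV_n$, and $V_{n+1}-V_n=\eta\sum_{k\in I_n}p_kc_k\xi_k$. Using (3.3) to express $\hat x_j-\Lambda_n(t_j)$, we obtain the identity
$$\hat S_n-\frac{\|V_{n+1}\|^2-\|V_n\|^2}{2\eta}=\eta\sum_{k,i}p_kp_iq_{ki}\langle\xi_k,\xi_i\rangle.\tag{3.5}$$
The indices are near $n$, and the periodic coefficients $q_{ki}$ depend only on the scheme.

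We claim that $\sum\pi_k\pi_iq_{ki}=-\kappa/2$. Identity (3.5) is purely algebraic, so we may test it with $H=\mathbb R$, $p=\pi$, $\eta=1$ and $\xi\equiv1$. The recursion for the lines is then solved by
$$\Lambda_n(t)=\tfrac12V_n^2-tV_n,\qquad V_n=\frac1T\sum_{k\in I_n}\pi_k\sum_jb_{kj}t_j-\frac T2.$$
Here $\hat x_k+t_k^2/2=(t_k-V_{n(k)})^2/2$ is periodic. By (2.2), the left side of (3.5) equals the left side of (2.4), which proves the claim.

Fix an essential stage $k_*\in I_n$. By connectivity, the squared difference of any two near essential $\xi$'s is bounded by a constant times a sum of near $\mathcal D_l$'s. The claim and Young's inequality thus give
$$\sum\pi_k\pi_iq_{ki}\langle\xi_k,\xi_i\rangle\preceq-\frac\kappa4\|\xi_{k_*}\|^2+K\mathcal D_n,\qquad \sum_{k\in I_n\text{ essential}}\|\xi_k\|^2\preceq K\big(\|\xi_{k_*}\|^2+\mathcal D_n\big).$$
Replacing $\pi$ by $p$ in (3.5) costs at most $K\eta^3\sum_{k\in I_n}\|\xi_k\|^2$ under $\preceq$. Add (3.4) and take $\eta$ small. ∎

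From now on $\eta$ is fixed, and constants may depend on it. Fix a projected stage $k_0\in I_0$ and write
$$y_n=x_{k_0+nm},\qquad\bar\nu_n=\nu_{k_0+nm}/c_{k_0},\qquad e_n=r_n\sqrt{\Delta_n}+\ell r_n^2.$$
By (3.3), for indices and times near $n$, the differences
$$x_k-\Lambda_n(t_k),\qquad z(t)-\Lambda_n(t),\qquad v(t)-V_n,\qquad V_{n+1}-V_n\tag{3.6}$$
are bounded linear combinations of near $\xi$'s. In particular, they are $O(\sqrt{\Delta_n})$.

**Conclusion 3.7.** *Let $n\ge0$, and let $y$ be a point $x_j$ or $z(t)$ with $j$ or $t$ near $n$. Then*
$$G_ny+\bar\nu_n=V_n+O\big(\sqrt{\Delta_n}+\ell r_n\big).\tag{3.7}$$
*If $U$ is a bounded linear combination of $V_n$ and near $\xi$'s, then*
$$\langle G_ny,U\rangle=\langle V_n,U\rangle+O(e_n).\tag{3.8}$$

*Proof.* Relation (3.7) follows from (3.2) at $k=k_0+nm$, from (3.6), and from the Lipschitz bound. All the numbers $\langle\nu_k,x_k-x_i\rangle$ are nonnegative. Conclusion 3.5 therefore gives
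$$|\langle\nu_k,U\rangle|\le K\sum_i\theta_{ni}\langle\nu_k,x_k-x_i\rangle\le2K\sigma_k\le2K\Delta_n.$$
Take the inner product of (3.7) with $U$ to obtain (3.8). ∎

**Conclusion 3.8.** *Put $d_n=\alpha_n-\alpha_{n+1}$. For small $\ell$ there are numbers $\Phi_n=\|V_n\|^2+O(e_n)$, $n\ge0$, such that*
$$\Phi_{n+1}\le\Phi_n-c\Delta_n-T\alpha_n\|V_n\|^2-2d_n\langle y_n,V_n\rangle+K|d_n|\big(\|y_n\|\sqrt{\Delta_n}+r_n^2\big).\tag{3.9}$$

*Proof.* For an operator $G$, let $g_{kj}[G]=p_kb_{kj}\langle Gz(t_j),\xi_k\rangle$ and
$$\Psi_n[G]=\langle Gz(nT),v(nT-)\rangle+\eta\sum_{k\le nm,\ t_j\ge nT}g_{kj}[G]-\eta\sum_{k>nm,\ t_j<nT}g_{kj}[G].$$
Apply the $\alpha_n$-strong monotonicity of $G_n$ to each segment of $z$ in $[nT,(n+1)T]$, and sum by parts. This yields
$$\eta\sum_{nT\le t_j<(n+1)T}g_{kj}[G_n]\ge\Big[\langle G_nz(t),v(t-)\rangle\Big]_{t=nT}^{t=(n+1)T}+\alpha_n\int_{nT}^{(n+1)T}\|v\|^2.$$
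Regrouping the pairs $(k,j)$ by the period of $k$, and using (3.6), we get
$$\eta\sum_{k\in I_n}\sum_jg_{kj}[G_n]\ge\Psi_{n+1}[G_n]-\Psi_n[G_n]+\tfrac T2\alpha_n\|V_n\|^2-K\ell\Delta_n.$$

Now take the inner product of (3.2) with $\eta p_k\xi_k$ and sum over $I_n$. Replacing $G_nx_j$ by $G_nz(t_j)$ costs $O(\ell\Delta_n)$. Conclusion 3.6 gives
$$2\Psi_{n+1}[G_n]-\|V_{n+1}\|^2\preceq2\Psi_n[G_n]-\|V_n\|^2-T\alpha_n\|V_n\|^2-c\sum_{k\in I_n}\big(\|\xi_k\|^2+\sigma_k\big)+K\ell\Delta_n.$$
Under $\preceq$, the sum over $I_n$ may be replaced by $\Delta_n/(2D+1)$. It then absorbs $K\ell\Delta_n$.

Define $\Phi_n=2\Psi_n[G_n]-\|V_n\|^2+B_n$, where $B_n=O(\Delta_n)$ is the sequence implicit in the resulting inequality. By (3.8), $\Phi_n=\|V_n\|^2+O(e_n)$. Finally, $\Psi_{n+1}[G_n]=\Psi_{n+1}[G_{n+1}]+d_n\Psi_{n+1}[I]$, and (3.6) gives
$$\Psi_{n+1}[I]=\langle y_n,V_n\rangle+O\big(\|y_n\|\sqrt{\Delta_n}+r_n^2\big).$$
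This proves (3.9). ∎

It is not yet clear that $\Phi_n$ controls $r_n^2$. The growth bound supplies this.

**Conclusion 3.9.** *Suppose $|\Theta_n|=O((1+K\ell)^n)$, $f_n\ge0$ is nonincreasing, and*
$$\Theta_n\ge\tfrac14\|V_n\|^2-K\Delta_n,\qquad\Theta_{n+1}\le\Theta_n-c\Delta_n+f_n.$$
*If $\ell$ is small in terms of $c$ and $K$, then $r_n^2\le K_1\Theta_n+K_2f_n$, with $K_1,K_2$ depending only on $c,K$.*

*Proof.* Since $\Delta_n\ge-\Theta_n/K$, we have $\Theta_n\ge q(\Theta_{n+1}-f_n)$, where $q=(1+c/K)^{-1}$. For small $\ell$, $q^j\Theta_{n+j}\to0$ as $j\to\infty$. Iterating gives $\Theta_n\ge-qf_n/(1-q)$. Therefore
$$c\Delta_n\le\Theta_n-\Theta_{n+1}+f_n\le\Theta_n+\frac{f_n}{1-q}.$$
Combine this with $\|V_n\|^2\le4\Theta_n+4K\Delta_n$. ∎

By Fact 2 and Conclusion 3.5, $r_n^2\le K(1+K\ell)^n\rho^2$. So the growth hypothesis holds in both applications below, and $r_0\le K\rho$.

*Proof of Theorem 3.1(a).* Put $N_n=\|y_n\|^2-\|x^*\|^2$. By (3.7), $\|G_ny_n+\bar\nu_n\|\le Kr_n$. Monotonicity then gives
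$$\alpha_n\langle y_n,y_n-x^*\rangle\le Kr_n\|y_n-x^*\|.$$
Since $2\langle y_n,y_n-x^*\rangle=N_n+\|y_n-x^*\|^2$, it follows that
$$N_n\le Kr_n^2/\alpha_n^2,\qquad\|y_n\|\le\|x^*\|+Kr_n/\alpha_n.\tag{3.10}$$
Also $y_{n+1}-y_n=-TV_n+O(\sqrt{\Delta_n})$, so
$$N_{n+1}-N_n=-2T\langle y_n,V_n\rangle+O\big(\|y_n\|\sqrt{\Delta_n}+r_n^2\big).$$
In particular, $N_{n+1}\le Kr_n^2/\alpha_n^2+K\alpha_n^2\|x^*\|^2$.

Set $\Theta_n=\Phi_n-d_nN_n/T$. By (3.9),
$$\Theta_{n+1}\le\Theta_n-c\Delta_n-T\alpha_n\|V_n\|^2+\frac{d_n-d_{n+1}}TN_{n+1}+Kd_n\big(\|y_n\|\sqrt{\Delta_n}+r_n^2\big).$$
We have $0\le d_n\le\alpha_n^2/\gamma$ and $0\le d_n-d_{n+1}\le2\alpha_n^3/\gamma^2$. Using (3.10) and Young's inequality, for large $\gamma$ we obtain
$$\Theta_{n+1}\le\Theta_n-c\Delta_n-c\alpha_nr_n^2+K\alpha_n^4\|x^*\|^2,$$
$$\tfrac14\|V_n\|^2-K\Delta_n\le\Theta_n\le Kr_n^2+K\alpha_n^2N_n^-,$$
where $N_n^-=\max\{-N_n,0\}$. The constants do not depend on $\gamma$ or $n_0$. Conclusion 3.9 gives
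$$r_n^2\le K_1\Theta_n+K\alpha_n^4\|x^*\|^2.$$

Let $u_n=\max\{\Theta_n,0\}/\alpha_n^2$. Since $\alpha_n^2/\alpha_{n+1}^2\le1+3\alpha_n/\gamma$, for large $\gamma$ the preceding inequalities give
$$u_{n+1}\le(1-c\alpha_n)u_n+K\alpha_n\big(N_n^-+\alpha_n\|x^*\|^2\big).\tag{3.11}$$
As $N_n^-\le\|x^*\|^2$, we have $u_n\le\max\{u_0,K\|x^*\|^2\}\le K\rho^2/\alpha_0^2$. Hence $r_n\le K\rho\,\alpha_n/\alpha_0$, and $(y_n)$ is bounded by (3.10). Moreover,
$$\|\lambda Ay_n+\bar\nu_n\|\le Kr_n+\alpha_n\|y_n\|\le K\rho\,\alpha_n/\alpha_0.$$
Since $\|x_k-y_n\|\le Kr_n$ for $k\in I_n$, the residual bound follows.

By Lemma 2.2(i), every weak cluster point of $(y_n)$ is a solution. Since $x^*$ has minimum norm, $N_n^-\to0$. Lemma 2.2(iv) and (3.11) give $u_n\to0$, so $r_n=o(\alpha_n)$. Then (3.10) yields $\limsup\|y_n\|\le\|x^*\|$. Thus $x^*$ is the only weak cluster point, and $y_n\to x^*$ strongly. The same holds for $(x_k)$. ∎

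*Proof of Theorem 3.2.* Now $G_n=G=\lambda A$. By Conclusions 3.8 and 3.9,
$$\Phi_{n+1}\le\Phi_n-c\Delta_n,\qquad cr_n^2\le\Phi_n\le Kr_n^2.\tag{3.12}$$
Fix $x^*\in\Omega$, and put $\mathcal E_n=E_n(\|x_\cdot-x^*\|^2)$ and $\psi_j=\langle Gx_j,x_j-x^*\rangle\ge0$. Take the inner product of (3.2) with $2\pi_k(x_k-x^*)$ and use (2.2):
$$\mathcal E_{n+1}-\mathcal E_n\le-\sum_{k\in I_n}\pi_k\sum_j\Big[a_{kj}\|x_k-x_j\|^2+2b_{kj}\langle Gx_j,x_k-x_j\rangle+2b_{kj}\psi_j\Big].$$
By (3.6), (3.8) and (2.3), the first two groups of terms contribute $-\kappa\|V_n\|^2+O(e_n)$. The last contributes $-2\sum_{j\in I_n}w_j\psi_j\le0$, plus a telescoping difference of linear combinations of near $\psi_j$'s. For these, (3.7) and (3.8) give
$$0\le\psi_j\le\langle Gx_j,x_j-y_n\rangle+\langle Gx_j+\bar\nu_n,y_n-x^*\rangle\le Kr_n\big(r_n+\|y_n-x^*\|\big).$$
Consequently, for small $\ell$, there are numbers
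$$F_n=\|y_n-x^*\|^2+O\big(r_n\|y_n-x^*\|+r_n^2\big)\quad\text{with}\quad F_{n+1}\le F_n-\tfrac\kappa2\|V_n\|^2+K\Delta_n.$$

For a large constant $K'$, (3.12) shows that $W_n=F_n+K'\Phi_n$ satisfies
$$W_n\ge\tfrac12\|y_n-x^*\|^2,\qquad W_{n+1}\le W_n-c\Phi_n,\qquad W_0\le K\rho^2.$$
Thus $\sum\Phi_n\le K\rho^2$. Since $\Phi_n$ is nonincreasing, $(n+1)\Phi_n$ is at most $K\rho^2$ and tends to zero. As $\operatorname{Res}(x_k)\le Kr_n$ on $I_n$, both rate statements follow. Finally, $\lim\|y_n-x^*\|^2=\lim W_n$ exists for every solution $x^*$. Lemma 2.2(i) and (ii) give weak convergence. ∎

*Proof of Theorem 3.1(b).* On $H=C=\mathbb C$ take $\lambda A=\mathrm i\omega$, with $0<\omega\le\lambda L$ small, and $x_0=1$. By Lemma 2.1, $|\mu(\mathrm i\omega)|>1$. Split the state into its principal coordinate $u$ and its complementary part $Y$ for $M(\mathrm i\omega)$. Choose a norm in which the complementary part contracts by a factor $q<1$, uniformly for small $\omega$.

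Initially $\|Y\|\le|u|$. Since $M(\alpha_n+\mathrm i\omega)-M(\mathrm i\omega)=O(\alpha_n)$, this inequality implies
$$|u^+|\ge(|\mu(\mathrm i\omega)|-K\alpha_n)|u|,\qquad\|Y^+\|\le(q+K\alpha_n)|u|.$$
So it persists when $\ell_0$ is small. As $\alpha_n\to0$, $|u|$ tends to infinity. ∎

*Proof of Theorem 3.3.* By Theorem 3.1(b) we may assume $\kappa\ge0$. Put
$$\ell=\min\{\lambda L,1\},\qquad W=-\sum_{t_j=t_*}w_j>0,\qquad h=1+\varepsilon,$$
where $\varepsilon\in(0,1)$ will be a small multiple of $\ell$. The constants $c,K$ depend only on the scheme.

We first prescribe a trajectory and then interpolate an operator through it. An inward force at a stage of negative weight pushes the slow modes outward. A faster rotating mode separates the stages enough for this force to be compatible with monotonicity.

*Step 1: the trajectory.* Take rapidly increasing integers $N_1<N_2<\cdots$, and let $\omega_l=N_l^{-1/2}$. Let $H$ be the Hilbert sum of copies of $L^2([1,2];\mathbb C)$ indexed by $l\ge1$, regarded as a real space. Let $\mathbf 1_l$ be the constant function $1$ in the $l$-th copy. On that copy let $J$ and $S$ be multiplication by $\mathrm is\omega_l$ and $\omega_l^2$, where $s\in[1,2]$ is the variable. Set
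$$x_0=\sum_{r\ge1}h^{-r/2}\mathbf 1_r,\qquad v_l=\sum_{r>l}h^{-r/2}\mathbf 1_r,\qquad\varphi_l=\frac{\varepsilon h^{l-1}}{WN_l}.$$
Then $\|v_l\|^2=h^{-l}/\varepsilon$.

Call $j$ *$l$-active* if $t_j=t_*+nT$ for an integer $n$ with $N_l\le n<2N_l$. Put $f_j=\varphi_lv_l$ for such $j$, and $f_j=0$ if $j$ is never active. Define
$$x_k=\sum_ja_{kj}x_j-\sum_jb_{kj}\big((J+S)x_j+f_j\big),\qquad k\ge1.\tag{3.13}$$
Write the $r$-th component of $x_k$ as $h^{-r/2}y_k^r(s)$. The sequence $y^r$ starts from $1$ and solves the scalar recursion with $\zeta=\omega_r^2+\mathrm is\omega_r$, forced by $\varphi_l$ at the $l$-active stages with $l<r$.

*Step 2: choice of the scales.* Let $\varrho_k$ solve the scalar recursion with $\zeta=0$ and all the forcing terms. By (2.2), during the $l$-th active window $E_n(\varrho)$ changes by $O(\varphi_l)$ per period. It passes from $h^{l-1}$ to $h^{l-1}+WN_l\varphi_l=h^l$, with overshoots $O(\varphi_l)$. By Lemma 2.1, $\varrho_k-E_{n(k)}(\varrho)$ is bounded by a geometrically discounted sum of the forcing terms.

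Fix $N_1,\dots,N_{l-1}$ and let $N_l\to\infty$. On any fixed range of $k$, $y_k^l-\varrho_k\to0$ uniformly in $s$. After its last forcing term, $y_k^l$ equals $g_l(s)\chi_k(\zeta)$ plus a geometrically decaying remainder, where $g_l\to h^{l-1}$ uniformly. Lemma 2.1 gives, for $k\in I_n$,
$$\log\chi_k(\zeta)=-\mathrm is\omega_lt_k-\big(T+\tfrac\kappa2s^2\big)\omega_l^2n+nR_l(s)+O(\omega_l^2),\tag{3.14}$$
where $R_l=O(\omega_l^3)$ is independent of $k$.

We can therefore choose the $N_l$ successively so that $\varphi_l$ decreases and $|y_k^r-\varrho_k|\le\varphi_l$ whenever $r>l$ and $n(k)\le3N_l$. Taking them large enough also ensures the following.

(a) If $r>l$ and $n(k),n(k')\in[N_l/4,3N_l]$, then
$$|y_k^r-y_{k'}^r|\le K\varphi_l(1+|t_k-t_{k'}|),\qquad\operatorname{Re}y_k^r\ge h^{l-2}.$$

(b) If $N_g\le n(k)<N_{g+1}$, with $N_0=-\infty$, then $|y_k^r|\le h^{g+1}$ for all $r$, and $|y_k^r|\le\varepsilon$ for $r<g$.

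(c) If $k$ is $l$-active, then $|y_k^l|\ge ch^l$. If moreover $k'\ge0$ and $\delta=|t_k-t_{k'}|\ne0$, then
$$\|y_k^l-y_{k'}^l\|^2\ge\begin{cases}ch^{2l}\omega_l^2\delta,&n(k')\in[N_l/4,3N_l],\\ ch^{2l},&\text{otherwise}.\end{cases}$$

Properties (a), (b) and the first assertion of (c) follow directly from the descriptions of $\varrho$ and $y^l$. For the rest of (c), use
$$|1-be^{\mathrm i\phi}|\ge|\sin\phi|\quad(b\ge0),\qquad\int_1^2\sin^2(su)\,ds\ge c\min\{1,u^2\}.$$
The clock values form a discrete periodic set, so $\delta\ge c$. There are three cases.

- If $n(k')\in[N_l/4,3N_l]$, then $\delta\le K\omega_l^{-2}$. By (3.14), the phase difference is $\pm s\omega_l\delta+O(\omega_l^2+\omega_l^3\delta)$. This gives the lower bound $ch^{2l}\min\{1,\omega_l^2\delta^2\}\ge ch^{2l}\omega_l^2\delta$.
- If $n(k')<N_l/4$, the phase difference is $\pm s\omega_l\delta+o(1)$, and $\omega_l\delta\to\infty$.
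- If $n(k')>3N_l$, then $|y_{k'}^l|\le e^{-T/2}|y_k^l|$ by (3.14).

*Step 3: the interpolation inequalities.* Adjoin the pair $(x_\infty,f_\infty)=(0,0)$. We claim that, for $k,k'\in\{0,1,\dots,\infty\}$ with $f_k\ne f_{k'}$,
$$\langle f_k,x_{k'}-x_k\rangle+\frac8\ell\|f_k\|^2\le\frac14\langle S(x_k-x_{k'}),x_k-x_{k'}\rangle.\tag{3.15}$$
This is trivial if $f_k=0$, so let $k$ be $l$-active. Stages with the same clock value have the same $f$, so (c) applies when $k'$ is finite. Note that $\|f_k\|^2\le K\varepsilon h^l\omega_l^4$, and that the right side of (3.15) is at least $\frac14\omega_l^2h^{-l}\|y_k^l-y_{k'}^l\|^2$, with $y^l_\infty=0$.

Suppose first that $n(k')\in[N_l/4,3N_l]$. By (a), the left side is at most $K\varepsilon h^l\omega_l^4\delta/\ell$. By (c), the right side is at least $ch^l\omega_l^4\delta$.

In all other cases, including $k'=\infty$, the right side is at least $ch^l\omega_l^2$. By (a),
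$$\langle v_l,x_k\rangle\ge h^{l-2}\|v_l\|^2.\tag{3.16}$$
We also have
$$\langle v_l,x_{k'}\rangle\le(h^{l+2}+\varepsilon)\|v_l\|^2.$$
Indeed, take $g$ as in (b) for $k'$. If $g\le l+1$, the bound is immediate. If $g>l+1$, the components $r<g$ contribute at most $\varepsilon\|v_l\|^2$, and the others contribute at most $h^{g+1}\sum_{r\ge g}h^{-r}=h^{l+2}\|v_l\|^2$. Hence the left side of (3.15) is at most $K\varepsilon h^l\omega_l^2/\ell$.

Thus (3.15) holds in every case when $\varepsilon$ is a sufficiently small multiple of $\ell$.

*Step 4: the operator.* Put $B_k=Sx_k+f_k$, and take $\omega_1\le\ell/4$. We have
$$\langle B_k-B_{k'},x_k-x_{k'}\rangle\ge\frac2\ell\|B_k-B_{k'}\|^2.$$
If $f_k=f_{k'}$, this follows from $\|Su\|^2\le\omega_1^2\langle Su,u\rangle$. Otherwise, use the same bound after adding (3.15) to its counterpart with $k$ and $k'$ exchanged.

So $x_k\mapsto x_k-(4/\ell)B_k$ is well defined and non-expansive. Extend it to $H$ by Lemma 2.2(iii), and write the extension as $I-(4/\ell)B$. Then $B$ is monotone and $(\ell/2)$-Lipschitz, with $Bx_k=B_k$ and $B0=0$. Since $J$ is skew and $\|J\|\le\ell/2$, the operator $A=(J+B)/\lambda$ is monotone and $L$-Lipschitz, and $A0=0$.

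By (3.13), the scheme generates $(x_k)$. At $l$-active stages, (3.16) gives $\|x_k\|\ge h^{l/2-2}/\sqrt\varepsilon$, which tends to infinity. ∎

*Proof of Corollary 3.4.* Theorem 3.2 gives (ii)⇒(i). Under (i), Theorem 3.3 and nonconfluence exclude negative weights. Suppose $\kappa\le0$, and take $\lambda A=\mathrm i\omega$ and $x_0=1$. By Lemma 2.1, $|\mu(\mathrm i\omega)|\ge1-K\omega^4$. After $\lfloor\omega^{-4}\rfloor$ periods, one of the last $d$ stages therefore has residual at least $c\omega$. But (3.1) bounds it by $K\omega^2$, which is impossible for small $\omega$. ∎

**Remark 3.10.** The exponent in (3.1) is sharp for every scheme, as the rotation with $\omega=n^{-1/2}$ shows. Theorem 3.1(a) never uses the signs of the $w_j$. Anchoring therefore does more than upgrade weak convergence and improve the rate: when $\kappa>0$, it also removes the instability in Theorem 3.3.

**Remark 3.11.** The constant $\ell_0$ is not optimized, and the analyses cited in Section 1 give much better step ranges for the methods they treat. We do not decide the anchored case $\kappa=0$ in general. Nor do we decide the unregularized case in which a negative weight is compensated by other stages with the same clock value. Inertial schemes with negative $a_{kj}$ lie outside (S1).

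## 4. Application

Each scheme below satisfies (S1) and (S2), and $\kappa$ is computed from (2.3). Put $F=P_C(I-\lambda A)$.

| Scheme | $\kappa$ |
|---|---|
| $y=P_C(x-s\lambda Ax)$, $x^+=\beta x+(1-\beta)P_C(x-\lambda Ay)$, with $s>0$, $0\le\beta<1$ | $(1-\beta)(2s-1+\beta)$ |
| $x_{n+1}=P_C[x_n-\lambda((1+s)Ax_n-sAx_{n-1})]$; see [14] for $s=1$ | $2s-1$ |
| $\bar x_n=((\phi-1)x_n+\bar x_{n-1})/\phi$, $x_{n+1}=P_C(\bar x_n-\lambda Ax_n)$, with $\phi>1$ [13] | $(\phi-1)(3-\phi)/\phi^2$ |
| $x^+=\sum_i\mathbb P(N=i)F^ix$, for a bounded random integer $N\ge0$ with $\mathbb EN>0$ | $\operatorname{Var}N-\mathbb EN$ |
| Scheme (1.3) | $1$ |

In the fourth row, for instance, the stage $F^ix$ has $\pi=\mathbb P(N\ge i)$ and advances the clock by $i$ from $x$. The projected stages contribute $-\mathbb EN$ to $\kappa$, and the final average contributes $\operatorname{Var}N$.

The first four rows have nonnegative net weights, so Theorems 3.1(a) and 3.2 both apply whenever $\kappa>0$. In (1.3), $x_n$ has weight $-1$, while $y_n$ has weight $2$ and lies half a period later on the clock. Theorems 3.3 and 3.1(a) thus justify the claims made about it in Section 1.

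We return to (1.2), with $S=I$ and the shrinkage placed in both steps.

**Theorem 4.1.** *Let $A$ be monotone and $L$-Lipschitz with $\Omega\ne\emptyset$, and let $\beta\in(0,1)$. Define*
$$\begin{cases}z_n=P_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ y_n=P_C[(1-\alpha_n)z_n-\lambda Az_n],\\ x_{n+1}=\beta x_n+(1-\beta)y_n.\end{cases}\tag{4.1}$$
*If $\beta>1/2$, there are $\ell_0,\gamma_0>0$, depending only on $\beta$, with the following property. For $\lambda L\le\ell_0$, $\gamma\ge\gamma_0$, $n_0\ge\gamma/\ell_0$ and $\alpha_n=\gamma/(n+n_0)$, we have $x_n\to P_\Omega(0)$ strongly and $\operatorname{Res}(x_n)=O(1/n)$.*

*If $\beta\le1/2$, then for all $\lambda,L>0$ and every sequence $\alpha_n\to0$ in $[0,1)$, (4.1) is unbounded on some such problem in the plane.*

*Proof.* This is the fourth row with $\mathbb P(N=0)=\beta$ and $\mathbb P(N=2)=1-\beta$. Hence $\kappa=2(1-\beta)(2\beta-1)$, and Theorem 3.1(a) gives the first assertion.

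For the second, take $\lambda A=\mathrm i\omega$ with $\omega=\lambda L$, and $x_0=1$. Each iteration multiplies $x_n$ by the nonzero number $\beta+(1-\beta)(1-\alpha_n-\mathrm i\omega)^2$. Its squared modulus tends to
$$1+2(1-\beta)(1-2\beta)\omega^2+(1-\beta)^2\omega^4>1.$$
∎

Finally, let $U:C\to C$ be a Lipschitz pseudo-contraction with a fixed point. Then $A=I-U$ is monotone and Lipschitz, $\Omega=\operatorname{Fix}(U)$, and $\operatorname{Res}(x)=\lambda\|x-Ux\|$ for $\lambda\le1$. Under the conditions in the first part of Theorem 4.1, the sequence (4.1) converges strongly to the fixed point of minimum norm, with $\|x_n-Ux_n\|=O(1/n)$. The strict pseudo-contractivity assumed in [21] is not needed.
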